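# A SHORT PROOF OF BEN-TAL'S DUALITY THEOREM FOR THE ENTROPIC PENALTY

Claude

*Autonomous unpublished manuscript*

**Key Words:** Stochastic Programming, Relative Entropy, Information Projection, Duality, Expected Utility.

## ABSTRACT

Ben-Tal's entropic penalty is the least relative entropy of a distribution under which finitely many constraints hold in the mean. We give a short, self-contained proof of all parts of his duality theorem for this problem. We assume that the constraint functions have finite exponential moments of every positive order. This is less than the original proof needs, and the theorem can fail without it. The optimal density is the limit of the exponential densities along any dual optimizing sequence, and one inequality shows it to be both feasible and optimal. No separation theorem, minimax theorem or weak compactness enters this proof.

We also derive the expected utility dual of a convex program with random right-hand side, by a standard multiplier argument under a Slater-type condition. One of the originally stated sufficient conditions for that result is shown to fail for dependent right-hand sides.

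## INTRODUCTION

For a program whose constraints involve a random vector $b$,

$$\text{(SP)}\qquad \inf\{g_0(x):\ g(x,b)\ge a\},$$

Ben-Tal [1] proposed the deterministic substitute

$$\text{(DP)}\qquad \inf_x\{g_0(x)+pP_E(x)\},\qquad p>0.$$

The *entropic penalty* $P_E(x)$ measures, in relative entropy, how far the law of $b$ must be moved before $x$ becomes feasible in the mean. The theory rests on Theorem 1 of [1], which gives

$$P_E(x)=\sup_{y\ge0}\{y^Ta-\log\mathbb E\,e^{y^Tg(x,b)}\}$$

without a constraint qualification. That theorem also characterizes finiteness, asserts attainment, and identifies the optimal density. Its original proof uses Fenchel–Rockafellar duality in a space of measures and a theorem of the alternative for infinite linear programs. The functions $g_i(x,\cdot)$ are paired there with all finite measures, so they are in effect bounded.

Chap. 1 fixes the notation. In Chap. 2 we prove the whole theorem, assuming only that $\mathbb E\,e^{y^Tg(x,b)}<\infty$ for $y\ge0$. Put $Z=g(x,b)-a$. Along any sequence minimizing $\mathbb E\,e^{y^TZ}$ over $y\ge0$, the square roots $e^{y^TZ/2}$ are Cauchy in $L^2$. The limit $w$ of their squares satisfies

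$$\mathbb E\,w\log w\ \le\ y^T\,\mathbb E\,wZ\qquad\text{for all }y\ge0 .$$

Taking $y$ large shows that $w/\mathbb Ew$ is feasible, and taking $y=0$ shows that it is optimal. The only tools are Hölder's inequality, completeness of $L^2$, the convergence theorems of integration, and the Bolzano–Weierstrass theorem.

Chap. 3 treats the principal application, Theorems 3 and 4 of [1]: for convex programs with random right-hand side, the dual of (DP) maximizes an expected utility. Here a correction is needed, since the condition $g(\hat x)<b_{\max}$ of [1] allows a duality gap when the components of $b$ are dependent. We prove the result under one condition (W), which covers that condition for independent components and the other condition of [1] for nondegenerate $b$. For nondegenerate $b$, (W) is also necessary for the dual to have a finite maximum.

Several other routes to entropy duality are known.

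- Csiszár [2] obtains the primal optimizer from a parallelogram identity for the entropy, provided the feasible set is closed in variation. The dual value then needs a further argument. Tabri [14] uses Fenchel duality and strict feasibility.
- Léonard [10] obtains the dual equality without a constraint qualification, by conjugate duality in Orlicz spaces.
- For bounded constraints one can combine a weak compactness theorem with a minimax theorem. A recent general treatment of this kind is [11].
- Direct verifications, as in [8], are elementary, but presuppose an exponential density that meets the constraints. On the boundary there may be none.

The closest work starts, as we do, from the dual side. On a finite space, Della Pietra, Della Pietra and Lafferty [7] optimize over the closure of the exponential family and differentiate at the optimum. On general spaces, convergence of the densities along dual optimizing sequences is due to Csiszár and Matúš [4], [5], [6], whose description of the boundary case uses faces of convex or conic cores. The convergence statement in our Lemma 2 is therefore not new.

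Three further ideas are borrowed. The Cauchy estimate is that of the Hilbert space projection theorem. A first-order condition at the limit of an optimizing sequence occurs in Li's reverse information projection (see [9]). Producing a measure by minimizing an exponential moment, and the normalization in Lemma 3, are familiar from arbitrage theory (see Rogers [13]).

Our contribution is the combination of these ideas, in particular the Hölder step (4), which carries dual optimality to the limit. With it, one never has to prove that the entropy is lower semicontinuous, that its level sets are compact or that the feasible set is closed. The boundary case needs no separate treatment.

## CHAPTER 1 - THE ENTROPIC PENALTY AND ITS DUAL PROBLEM

Expectations are taken under the law of $b$, although every argument below is valid on any probability space. Random variables are identified when they agree almost surely, and vector inequalities are componentwise.

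A *density* is a random variable $f\ge0$ with $\mathbb Ef=1$. Its relative entropy is $I(f)=\mathbb E f\log f$, possibly $+\infty$, with $0\log0=0$. Thus our $f$ is the ratio $f/f_b$ of [1], on the set $\{f_b>0\}$ where $b$ lives.

Fix $x$ and let $Z=g(x,b)-a\in R^m$. A density $f$ is *feasible* if $fZ$ is integrable and $\mathbb EfZ\ge0$. It is *strictly feasible* if moreover $\mathbb EfZ>0$. Neither notion requires $I(f)<\infty$. With $M(y)=\mathbb E\,e^{y^TZ}$, the two problems are

$$\text{(E)}\quad \inf\{I(f):\ f\text{ feasible}\},\qquad\qquad \text{(H)}\quad \sup_{y\ge0}\{-\log M(y)\},$$

and $P_E(x)=\inf(\mathrm E)$ by definition. We start with Gibbs' inequality.

**Lemma 1:** Let $f$ be a density and $X$ a real random variable, with $fX$ and $e^X$ integrable. Then

$$I(f)\ge\mathbb EfX-\log\mathbb Ee^X,$$

with equality if and only if $f=e^X/\mathbb Ee^X$.

**Proof:** Let $r=e^X/\mathbb Ee^X$. The function $f\log f-f\log r-f+r$ is nonnegative and vanishes exactly where $f=r$. Take its expectation. □

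For feasible $f$ and $y\ge0$ with $M(y)<\infty$, the lemma gives

$$I(f)\ \ge\ y^T\mathbb EfZ-\log M(y)\ \ge\ -\log M(y).\tag{1}$$

Hence $\inf(\mathrm E)\ge\sup(\mathrm H)$ always.

## CHAPTER 2 - A DIRECT PROOF OF THE DUAL REPRESENTATION

The first lemma of this chapter constructs the optimal density.

**Lemma 2:** Let $C$ be a nonempty convex set of real random variables $X$ with $\mathbb Ee^X<\infty$. Let $X_n\in C$ satisfy $\mathbb Ee^{X_n}\to c=\inf_{X\in C}\mathbb Ee^X$. Then $e^{X_n}$ converges in $L^1$ to some $w\ge0$ with $\mathbb Ew=c$. For every $X\in C$, the variable $wX-w\log w$ is integrable and

$$\mathbb E\,(wX-w\log w)\ge0.\tag{2}$$

**Proof:** Since $(X_n+X_j)/2\in C$, expanding the square gives

$$\mathbb E\,(e^{X_n/2}-e^{X_j/2})^2\ \le\ \mathbb Ee^{X_n}+\mathbb Ee^{X_j}-2c\ \longrightarrow\ 0.\tag{3}$$

So $e^{X_n/2}$ converges in $L^2$. Its square $w_n=e^{X_n}$ therefore converges in $L^1$ to some $w\ge0$, and $\mathbb Ew=c$.

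Let $X\in C$ and $0<t<1$. We have $(1-t)X_n+tX\in C$ and $w_n^{1-t}\le w^{1-t}+|w_n-w|^{1-t}$. By Hölder's inequality,

$$c\ \le\ \mathbb E\,w_n^{1-t}e^{tX}\ \le\ \mathbb E\,w^{1-t}e^{tX}+(\mathbb E|w_n-w|)^{1-t}(\mathbb Ee^X)^t.\tag{4}$$

The last term tends to $0$ as $n\to\infty$. Put $Y=X-\log w$ where $w>0$, and $Y=0$ elsewhere. Since $c=\mathbb Ew$, we obtain

$$\mathbb E\Big[w\,\frac{e^{tY}-1}{t}\Big]\ge0 .$$

As $t\downarrow0$ the integrand decreases to $wY=wX-w\log w$. It is bounded above by $w(e^Y-1)\le e^X$, which is integrable. Monotone convergence gives the integrability of $wY$ and (2). □

The second lemma shows that a feasible density, even one of infinite entropy, controls the dual problem.

**Lemma 3:** Let $f$ be feasible, and let $y_n\ge0$ satisfy $M(y_n)\to c=\inf_{y\ge0}M(y)$. Then $\mathbb Ef|y_n^TZ|$ is bounded, and $c>0$.

**Proof:** Regard the linear combinations of $Z_1,\dots,Z_m$ as random variables on $S=\{f>0\}$, normed by $\|X\|=\mathbb Ef|X|$. This space is finite-dimensional. So each bounded sequence in it has a subsequence converging both in norm and almost surely on $S$.

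Let $X_n=y_n^TZ$, so that $\mathbb EfX_n\ge0$. If $\|X_n\|$ is unbounded, pass to a subsequence with $\|X_n\|\to\infty$ and $X_n/\|X_n\|\to X$. Then $\mathbb Ef|X|=1$ and $\mathbb EfX\ge0$, so $X>0$ on a subset of $S$ of positive probability. There $e^{X_n}\to\infty$. By Fatou's lemma $M(y_n)\to\infty$, which contradicts $c\le M(0)=1$.

Hence $\|X_n\|$ is bounded, and a subsequence of $X_n$ has a finite limit $X'$ almost surely on $S$. Fatou's lemma gives $c\ge\mathbb E\,1_Se^{X'}>0$. □

**Theorem 1** ([1], Theorem 1)**:** Assume

$$\text{(A)}\qquad M(y)<\infty\quad\text{for all }y\ge0 .$$

(a) If (E) is feasible, its infimum is attained and $\min(\mathrm E)=\sup(\mathrm H)$.

(b) $\sup(\mathrm H)<\infty$ if and only if (E) is feasible.

(c) If a strictly feasible density exists, then $\sup(\mathrm H)$ is attained and $\min(\mathrm E)=\max(\mathrm H)$.

Moreover, whenever $f^*$ solves (E) and $y^*$ solves (H),

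$$f^*=e^{y^{*T}Z}/M(y^*).\tag{5}$$

**Proof:** Choose $y_n\ge0$ with $M(y_n)\to c=\inf_{y\ge0}M(y)$. Then $\sup(\mathrm H)=-\log c$.

Suppose $c>0$, and apply Lemma 2 to $C=\{y^TZ:y\ge0\}$. Taking $X=0$ shows that $w\log w$ is integrable and $\mathbb Ew\log w\le0$, that is,

$$I(w/c)\le-\log c .$$

Taking $X=sZ_i$ shows that $wZ_i$ is integrable and $s\,\mathbb EwZ_i\ge\mathbb Ew\log w$ for every $s>0$. Hence $\mathbb EwZ_i\ge0$. So $w/c$ is feasible, and by (1) it is optimal, with value $\sup(\mathrm H)$. Conversely, if (E) is feasible then $c>0$ by Lemma 3. This proves (a) and (b).

If $f$ is strictly feasible, then $y_n^T\mathbb EfZ$ is bounded by Lemma 3, so $y_n$ is bounded. By Fatou's lemma any limit point $y^*$ has $M(y^*)\le c$. This proves (c).

Finally, for optimal $f^*$ and $y^*$ the two ends of (1) agree by (a). The equality case of Lemma 1 gives (5). □

**Remark 1:** In the notation of [1], (5) says that the optimal density is proportional to $f_b(t)\,e^{y^{*T}g(x,t)}$. The minus sign in the exponent in [1] is a misprint.

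**Remark 2:** Theorem 2 of [1] follows at once. Let $U(t)=-e^{-t/p}$, with $U(\infty)=0$ and $U(-\infty)=-\infty$. Let $\ell_b(x,y)=g_0(x)-y^T(g(x,b)-a)$ be the Lagrangian of (SP). Then $\mathbb EU(\ell_b(x,py))=-e^{-g_0(x)/p}M(y)$. So at every $x$ where (A) holds,

$$U\big(g_0(x)+pP_E(x)\big)=\sup_{y\ge0}\mathbb EU(\ell_b(x,y)).$$

Assumption (A) holds for bounded constraints and for Normal and Poisson right-hand sides. Gamma right-hand sides are covered by Proposition 2 below. The statement in [1] displays no integrability hypothesis, but one is needed.

**Example 1:** Let $L$ be any random variable with $\mathbb Ee^{sL}=\infty$ for some $s>0$. Choose $N$ with $\pi=\Pr(|L|\le N)>0$, and put

$$Z_1=L-N-1,\qquad Z_2=-1_{\{|L|>N\}}.$$

The second constraint confines $f$ to $\{|L|\le N\}$, where $Z_1\le-1$. So (E) is infeasible. Yet $M(y)=\infty$ for $y_1\ge s$, and $M(y)\ge\pi e^{-s(2N+1)}$ for $0\le y_1<s$. Thus $\sup(\mathrm H)<\infty$ and (b) fails.

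Next let $m=1$ and $Z=L-2$, with $L$ standard lognormal. Then (E) is strictly feasible, and $\sup(\mathrm H)=0$ because $M(y)=\infty$ for $y>0$. The only density of entropy zero is $f=1$, which is infeasible since $\mathbb EL=\sqrt e<2$. So (a) and (c) fail.

## CHAPTER 3 - THE EXPECTED UTILITY DUAL OF STOCHASTIC RHS PROGRAMS

Let $g_0,\dots,g_m:R^n\to R$ be convex, let $g=(g_1,\dots,g_m)$, and consider

$$\text{(SP-RHS)}\qquad\inf\{g_0(x):\ g(x)\le b\}.$$

Here $Z=b-g(x)$. No moment assumption is made in this chapter. Let $v$ be the value of (DP), and put

$$\psi(y)=\log\mathbb Ee^{y^Tb},\qquad k(x,y)=g_0(x)+p\,\big(y^Tg(x)-\psi(y)\big),\qquad K(y)=\inf_xk(x,y).$$

Both $k$ and $K$ may take the value $-\infty$. The dual of (DP) is $\sup_{y\ge0}K(y)$. Our well-posedness condition is

$$\text{(W)}\qquad\text{for every }d\ge0,\ d\ne0,\text{ there is an }x\text{ with }\Pr\big(d^Tb>d^Tg(x)\big)>0 .$$

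The next proof is the usual multiplier argument under Slater's condition, applied to $x$ and $f$ jointly. It uses the finite-dimensional separation theorem: a nonempty convex set that misses the origin lies in a half-space $\{z:\eta^Tz\ge0\}$ with $\eta\neq0$ ([12], Section 11).

**Theorem 2:** If (W) holds, then $v<\infty$ and

$$v=\inf_x\sup_{y\ge0}k(x,y)=\max_{y\ge0}\inf_xk(x,y).$$

**Proof:** By (1), $v\ge\inf\sup k\ge\sup\inf k$. It suffices to show that $v<\infty$ and to find $y\ge0$ with $K(y)\ge v$. This is trivial if $v=-\infty$, so let $v>-\infty$.

Let $F$ be the convex set of pairs $(x,f)$, where $f$ is a density with $I(f)<\infty$ and $fb$ integrable. The functions

$$J(x,f)=g_0(x)+pI(f),\qquad G(x,f)=g(x)-\mathbb Efb$$

are convex on $F$, and $v=\inf\{J:G\le0\}$.

No nonzero $d\ge0$ has $d^TG\ge0$ throughout $F$. Indeed, by (W) some event $\{d^Tb>d^Tg(x),\ |b|\le N\}$ has positive probability, and its normalized indicator $f$ gives $d^TG(x,f)<0$.

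If $v=\infty$, the convex set $\{u:u>G\text{ at some point of }F\}$ misses the origin. It is closed under increasing coordinates, so separation would produce just such a $d$. Hence $v$ is finite. In the same way, separating the origin from

$$\{(\alpha,u):\ \alpha>J-v\text{ and }u>G\text{ at some point of }F\}$$

gives a nonzero $(\lambda,d)\ge0$ with $\lambda(J-v)+d^TG\ge0$ on $F$. By the preceding paragraph $\lambda>0$. With $y=d/(\lambda p)$ we have $J+p\,y^TG\ge v$ on $F$.

For large $N$, take $f=1_{\{|b|\le N\}}e^{y^Tb}/c_N$, where $c_N$ is the normalizing constant. Then $I(f)=y^T\mathbb Efb-\log c_N$, so

$$g_0(x)+p\,\big(y^Tg(x)-\log c_N\big)\ge v\qquad\text{for all }x.$$

As $N\to\infty$, $\log c_N\uparrow\psi(y)$. Therefore $K(y)\ge v$. □

Let $h(y)=\inf_x\{g_0(x)+y^T(g(x)-b)\}$ be the random Lagrangian dual function of (SP-RHS). The utility $U$ of Remark 2 has constant risk aversion $-U''/U'=1/p$.

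**Theorem 3** (cf. [1], Theorem 4)**:** The function $y\mapsto\mathbb EU(h(y))$ is concave on $y\ge0$, and

$$\mathbb EU(h(py))=U(K(y)).\tag{6}$$

Thus $y$ solves the dual of (DP) if and only if $py$ maximizes expected utility. If (W) holds, then

$$\max_{y\ge0}\mathbb EU(h(y))=U(v).$$

**Proof:** The function $h$ is an infimum of affine functions of $y$, and $U$ is concave and increasing. This gives concavity. With $q=\inf_x\{g_0(x)+p\,y^Tg(x)\}$ we have $h(py)=q-p\,y^Tb$ and $K(y)=q-p\psi(y)$. Both sides of (6) therefore equal $-e^{-q/p+\psi(y)}$, possibly $-\infty$. The last assertion follows from Theorem 2. □

We now compare (W) with the two conditions in Theorem 3 of [1]. Call $b$ *nondegenerate* if $d^Tb$ is nonconstant for every $d\ne0$. The proof in [1] uses this property to make $k(x,\cdot)$ strictly concave. Let $b_{\max}$ be the vector of essential suprema of the $b_i$.

**Proposition 1:** Each of the following implies (W).

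(i) $b$ is nondegenerate, and $\sup_{y\ge0}k(\bar x,y)$ is attained for some $\bar x$. This includes the case in which $\inf_x\sup_{y\ge0}k$ is attained in both variables.

(ii) The $b_i$ are independent, and $g(\hat x)<b_{\max}$ for some $\hat x$.

(iii) $b$ is nondegenerate, and $K$ attains a finite maximum on $y\ge0$.

**Proof:** In case (ii), $\Pr(b>g(\hat x))=\prod_i\Pr(b_i>g_i(\hat x))>0$, which gives (W).

Suppose that $b$ is nondegenerate and (W) fails at $d$. Then $\beta=\operatorname{ess\,sup}d^Tb\le d^Tg(x)$ for all $x$, and $d^Tb<\beta$ with positive probability. Whenever $\psi(y)<\infty$, it follows that $\delta=\beta+\psi(y)-\psi(y+d)>0$ and

$$k(x,y+d)\ge k(x,y)+p\delta\qquad\text{for all }x.$$

So neither $K$ nor any $k(\bar x,\cdot)$ has a finite maximum. Since $k(\bar x,0)=g_0(\bar x)$ is finite, this excludes both (i) and (iii). □

In [1], condition (ii) is stated without independence. The following adaptation of Duffin's classical duality gap shows that it is then insufficient.

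**Example 2:** Let $b$ be uniform on $\{(0,0),(1,0),(0,1)\}$. It is bounded and nondegenerate, with $b_{\max}=(1,1)$. On $R^2$ put

$$\gamma(x)=\sqrt{x_1^2+x_2^2}-x_1\ge0,\qquad g_0(x)=e^{-x_2},\qquad g_1=g_2=\tfrac12+\gamma .$$

Then $g(0)<b_{\max}$, and

$$k(x,y)=e^{-x_2}+p\gamma(x)(y_1+y_2)+p\theta(y),\qquad\theta(y)=\log\frac{3e^{(y_1+y_2)/2}}{1+e^{y_1}+e^{y_2}} .$$

We have $\theta<\log\frac32$ everywhere, and $\theta\to\log\frac32$ as $y_1=y_2\to\infty$. Thus $\sup_yk(x,y)$ is finite exactly when $\gamma(x)=0$, which forces $x_2=0$. Hence

$$\inf_x\sup_{y\ge0}k=1+p\log\tfrac32 .$$

Along $x=(j^3,j)$, both $e^{-x_2}$ and $\gamma(x)$ tend to $0$. So $K=p\theta$, and the dual value is $p\log\frac32$. There is a gap, and the dual supremum is not attained. The outer infimum is attained at $x=0$, so attainment in $x$ alone would not suffice in (i).

Finally, we record what survives of Theorem 1 without (A).

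**Proposition 2:** Let $Z$ be any random vector in $R^m$ that admits a strictly feasible density. Then $\inf(\mathrm E)=\max(\mathrm H)<\infty$, and every optimal pair satisfies (5). The infimum is attained if, for some solution $y^*$ of (H) and some $s>0$, $M(y^*+se_i)<\infty$ for every coordinate vector $e_i$.

**Proof:** Apply Theorem 2 with $Z$ in place of $b$, $g_0=0$, $g=0$ and $p=1$. Condition (W) holds because a strictly feasible $f$ has $\mathbb Ef\,d^TZ>0$ for every nonzero $d\ge0$. This gives the equality of values, and (5) follows from (1) as before.

For attainment, apply Lemma 2 to the convex set $\{y^TZ:y\ge0,\ M(y)<\infty\}$ and the constant sequence $y^{*T}Z$. Then $w=e^{y^{*T}Z}$ and $c=M(y^*)$. Taking $X=0$ gives $I(w/c)\le-\log c$, and taking $X=(y^*+se_i)^TZ$ gives $\mathbb EwZ_i\ge0$. So $w/c$ solves (E). □

For independent Gamma right-hand sides with rates $\lambda_i$, the normalized indicator of $\{b>g(x),\ |b|\le N\}$ is strictly feasible for large $N$. Also, $M(y)$ is finite exactly when $y_i<\lambda_i$ for all $i$. All conclusions of Theorem 1 therefore hold in this case too.

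## REFERENCES

[1] Ben-Tal, A. [1983]: "The Entropic Penalty Approach to Stochastic Programming", Research Report CCS 454, Center for Cybernetic Studies, University of Texas at Austin. A journal version appeared in Math. Oper. Res., Vol. 10 (1985). All theorem numbers and comments above refer to the report.

[2] Csiszár, I. [1975]: "I-Divergence Geometry of Probability Distributions and Minimization Problems", Ann. Probab., Vol. 3, pp. 146-158.

[3] Csiszár, I. and Matúš, F. [2001]: "Convex Cores of Measures on $R^d$", Studia Sci. Math. Hungar., Vol. 38, pp. 177-190. (The source of the convex cores mentioned in the Introduction.)

[4] Csiszár, I. and Matúš, F. [2006]: "Generalized Maximum Likelihood Estimates for Infinite Dimensional Exponential Families", Prague Stochastics 2006, pp. 288-297.

[5] Csiszár, I. and Matúš, F. [2008]: "Generalized Maximum Likelihood Estimates for Exponential Families", Probab. Theory Related Fields, Vol. 141, pp. 213-246.

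[6] Csiszár, I. and Matúš, F. [2012]: "Generalized Minimizers of Convex Integral Functionals, Bregman Distance, Pythagorean Identities", Kybernetika, Vol. 48, pp. 637-689.

[7] Della Pietra, S., Della Pietra, V. and Lafferty, J. [1997]: "Inducing Features of Random Fields", IEEE Trans. Pattern Anal. Mach. Intell., Vol. 19, pp. 380-393.

[8] Dymetman, M. [2026]: "Exponential Families from a Single KL Identity", arXiv:2604.28036.

[9] Larsson, M., Ramdas, A. and Ruf, J. [2024]: "The Numeraire E-Variable and Reverse Information Projection", arXiv:2402.18810.

[10] Léonard, C. [2007]: "Entropic Projections and Dominating Points", arXiv:0711.0206.

[11] Ram, A., Larsson, M., Ruf, J. and Ramdas, A. [2026]: "Strong Duality for the GROW Criterion", arXiv:2606.24768.

[12] Rockafellar, R.T. [1970]: Convex Analysis, Princeton University Press, Princeton, N.J.

[13] Rogers, L.C.G. [1994]: "Equivalent Martingale Measures and No-Arbitrage", Stochastics and Stochastics Reports, Vol. 51, pp. 41-49.

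[14] Tabri, R.V. [2021]: "The Information Projection in Moment Inequality Models: Existence, Dual Representation, and Approximation", arXiv:2107.07140.
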